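\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\WC}{\overset{d}{\rightarrow}}
\newcommand{\PC}{\overset{P}{\rightarrow}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{A Random Walk Proof of the Limit Theorems\\ for Two-Stage Threshold Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two limit theorems of Tang, Banerjee, Michailidis and Mankad (2013) for two-stage isotonic estimation of a threshold: the Chernoff limit of the estimator at the accelerated rate, and the pivotal limit of the likelihood ratio statistic. Both statistics are expressed exactly through minima of a single random walk with drift. After a truncation, the likelihood ratio statistic is a Lipschitz function of this walk, so the two limits follow jointly from Donsker's theorem and Kolmogorov's inequality. The first stage enters only through a binomial count. The proof covers the actual adaptive procedure, with general design densities and errors of finite variance, and uses no empirical process theory.
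\end{abstract}

\section{Introduction}\label{sec1}

Many experiments are run to find the input at which a monotone response reaches a given level. An example studied by \citet{TBMM} is the horse power at which the fuel efficiency of a car crosses a regulatory standard. When the inputs can be chosen, it is natural to spend part of the budget on locating the crossing roughly, and the rest close to that location.

The model is $Y=m(X)+\epsilon$, with $m$ non-decreasing on $[a,b]$, and the target is the point $d_0\in(a,b)$ at which $m$ takes a given value $\theta_0$. From $n$ observations taken in one stage, isotonic regression estimates $d_0$ at rate $n^{1/3}$. Two-stage plans were studied by \citet{Lan} for change-points, and by \citet{TBM} for the present problem with a linear fit at stage two. \citet{TBMM} use isotonic regression twice, the second time on a window of width of order $n^{-\gamma_1}$. Their main results are that the rate improves to $n^{(1+\gamma_1)/3}$, with a Chernoff limit, and that the likelihood ratio (LR) statistic has the pivotal limit $\DD$ of \citet{BW}.

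They sketch proofs for an idealized plan whose window is centered at $d_0$ itself. For the estimator, \citet{MBM} give a rigorous treatment of the adaptive plan, as an application of a general empirical process theory for multistage M-estimation. For the LR statistic, the established argument is that of \citet{BW} and \citet{Ban}, with a variant due to \citet{GJ}. It goes through the joint convergence of the constrained and unconstrained fitted functions.

The proof given here takes no limits of fitted functions. Let $V_n$ be the rescaled partial sum process of the $Y_i-\theta_0$, indexed by the rank of $X_i$ counted from $d_0$. For known error variance, we show that the LR statistic equals $\Phi(V_n)$ exactly, where
\begin{equation}\label{Phi}
\Phi(f)=2\int_{\RR}\Big[\min_{t:\,st\ge0}\{f(t)-st\}-\min_{t}\{f(t)-st\}\Big]\,ds .
\end{equation}
We also show that $\DD$ is the same functional of Brownian motion with parabolic drift. A minimum is a Lipschitz function of the path, so the limit theorem reduces to Donsker's theorem and a truncation. The estimator is read off from the minimizer of $V_n$ and is handled at the same time.

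Several ingredients are borrowed. Partial sums indexed by rank are the classical tool of \citet{Brunk} and \citet{Wright}, and are used for triangular arrays by \citet{MSK}. The link between slopes of a convex minorant and minimizers is the switching relation of \citet{Gro}. Solving the isotonic problem one level at a time is the method of \citet{JMZ}, who build on the mixture representation of squared error in \citet{Ehm}. What we add is the representation \eqref{Phi} of the LR statistic and of its limit, which we have not seen elsewhere, and the proof that results from it.

Section \ref{sec2} describes the procedures and states the results. Section \ref{sec3} compares the argument with the earlier ones. Complete proofs are in the Appendix.

\section{The Adaptive Procedure and Its Limits}\label{sec2}

\subsection{An Overview of One-Stage Isotonic Regression}\label{sec21}

The errors are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. The errors of a stage are independent of its design points and of all earlier data. A \emph{design of size $N$ with density $g$} may be random or fixed. A random design consists of $N$ independent draws from $g$. A fixed design consists of $N$ distinct points, such as equally spaced quantiles of $g$, whose number in each interval $[a,x]$ is within $1$ of $N\int_a^x g$.

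The isotonic estimator $m_I$ minimizes $\sum_i\{Y_i-\mu(X_i)\}^2$ over non-decreasing $\mu$. It is unique at the design points. We extend it as a right-continuous step function that jumps only at design points and is constant beyond the extreme ones. The threshold is estimated by
\[
d_I=\inf\{x\in[a,b]:m_I(x)\ge\theta_0\},\qquad \inf\emptyset=b .
\]
The estimator $m_{Ic}$ constrained by $H_0:m^{-1}(\theta_0)=d_0$ minimizes the same sum subject also to $\mu(X_i)\le\theta_0$ for $X_i\le d_0$ and $\mu(X_i)\ge\theta_0$ for $X_i>d_0$. With $\hat\sigma$ any consistent estimator of $\sigma$, the LR statistic is
\[
2\log\lambda_I=\hat\sigma^{-2}\Big[\sum_i\{Y_i-m_{Ic}(X_i)\}^2-\sum_i\{Y_i-m_I(X_i)\}^2\Big].
\]

\noindent\textbf{Assumption A:} $m$ is non-decreasing, $m(d_0)=\theta_0$, and $m$ is differentiable at $d_0$ with $m'(d_0)>0$.

\medskip
Write $C_{d_I}=(4\sigma^2/m'(d_0)^2)^{1/3}$. To describe the limits, let $W$ be two-sided standard Brownian motion with $W(0)=0$, and put $V(t)=W(t)+t^2$. The Chernoff variable $\ZZ$ is the minimizer of $V$. Let $g_{1,1}$, $g_-$ and $g_+$ be the left slopes of the greatest convex minorants of $V$ on $\RR$, $(-\infty,0]$ and $[0,\infty)$, respectively. Put $g^0_{1,1}=g_-\wedge0$ on $(-\infty,0]$ and $g^0_{1,1}=g_+\vee0$ on $(0,\infty)$. Then
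\[
\DD=\int_\RR\{g_{1,1}(t)^2-g^0_{1,1}(t)^2\}\,dt .
\]

\subsection{The Two-Stage Procedure}

Fix $p\in(0,1)$, $C_1>0$, $\gamma_1\in(0,1/3)$, a density $g_1$ on $[a,b]$ and a density $\psi$ on $[-1,1]$.
\begin{enumerate}
\item Split the budget into $n_1=\lfloor np\rfloor$ and $n_2=n-n_1$.
\item From a design of size $n_1$ with density $g_1$, compute the threshold estimator $d_{1,I}$.
\item Put $h_n=C_1n_1^{-\gamma_1}$. Given the first stage, take a design of size $n_2$ on the window $[d_{1,I}\pm h_n]$ with density $g_2(x)=h_n^{-1}\psi((x-d_{1,I})/h_n)$.
\item From the second stage data, compute the estimator $d_{2,I}$ and the LR statistic $2\log\lambda_{2,I}$ as in Section \ref{sec21}.
\end{enumerate}
If the window is not contained in $[a,b]$, any $n_2$ distinct design points may be used. This event has vanishing probability.

\subsection{Asymptotic Properties}

The following are Propositions 1 and 2 of \citet{TBMM}.

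\begin{prop}\label{prop1}
Let Assumption A hold, let $g_1$ be positive and continuous at $d_0$, and let $\psi$ be positive and continuous at $0$. Then
\[
n^{(1+\gamma_1)/3}(d_{2,I}-d_0)\WC C_{d_I}\left(\frac{C_1}{(1-p)p^{\gamma_1}\psi(0)}\right)^{1/3}\ZZ .
\]
\end{prop}

\begin{prop}\label{prop2}
Under the same conditions, $2\log\lambda_{2,I}\WC\DD$.
\end{prop}

\begin{rem}
The original statements require $m'$ and $\psi$ to be continuous on neighborhoods of $d_0$ and $0$. This is not needed here. The proof also shows that the two limits hold jointly.
\end{rem}

\begin{rem}
The analysis of stage two uses only that $d_{1,I}-d_0=o_P(n^{-\gamma_1})$ and $0<\gamma_1<1/2$. It therefore applies to any pilot estimator with this accuracy, including the output of several earlier stages. Taking the pilot equal to $d_0$ gives the theorems on the idealized plan in the appendix of \citet{TBMM}.
\end{rem}

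\section{Discussion and Concluding Remarks}\label{sec3}

The argument saves work in three places.

The first is the dependence between the stages. When the criterion is indexed by the covariate, its noise depends on the pilot estimate. \citet{MBM} deal with this by a rate theorem, proved by shelling, and a tightness theorem, proved by symmetrization and chaining, under conditions uniform in the pilot value. When the criterion is indexed by rank, the noise is an ordinary random walk whatever the design. Only the number of design points near $d_0$ has to be checked, and Chebyshev's inequality does that.

The second is the LR statistic. The route of \citet{BW} and \citet{Ban}, which \citet{TBMM} follow, requires:
\begin{enumerate}
\item joint convergence of the two rescaled fits in local $L_2$ spaces;
\item tightness of the rescaled set on which the fits differ;
\item an empirical process bound, to replace a sum over design points by an integral;
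\item a Brownian scaling argument, to remove the nuisance parameters.
\end{enumerate}
The proof of \citet{GJ} for current status data uses a Lagrange multiplier to control the constrained fit, and then also appeals to the joint convergence in the first item. Here the representation \eqref{Phi} has no remainder term and involves only minimum values, so the first and third items disappear. The second is replaced by two deterministic inequalities (Lemma \ref{lemtrunc}). The fourth is unnecessary because the walk is standardized from the start.

The third is that one argument serves every purpose. The truncation used for the LR statistic also localizes the estimator, so there is no separate proof of consistency or of a rate. The theorem used at stage two also supplies the rate at stage one, so no earlier limit theorem for isotonic regression is assumed.

\appendix
\section{Proofs}

Apart from elementary facts about weak convergence, we use three standard results.
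\begin{itemize}
\item \emph{Donsker's theorem} \citep{Bill}. If $S_j$ are the partial sums of i.i.d.\ variables with mean $0$ and variance $\sigma^2$, the linear interpolation of $j/k\mapsto S_j/(\sigma\sqrt k)$ converges in distribution to Brownian motion in $C[0,K]$ as $k\to\infty$, for each $K$.
\item \emph{Kolmogorov's inequality.} $P(\max_{j\le N}|S_j|>x)\le N\sigma^2/x^2$, and likewise $P(\sup_{0\le t\le K}|W(t)|>x)\le K/x^2$.
\item \emph{Uniqueness of Gaussian minima} \citep[Lemma 2.6]{KP}. A continuous Gaussian process on an interval, whose increments between distinct points have non-zero variance, almost surely has at most one minimizer.
\end{itemize}

Both propositions follow from one theorem about a single stage. For each $n$, consider finitely many distinct design points in $[a,b]$, possibly random but independent of the errors, and let
\[
R_n(x)=\#\{i:X_i\le x\}-\#\{i:X_i\le d_0\}.
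\]

\begin{thm}\label{main}
Let Assumption A hold. Let $\rho_n\to\infty$ be constants, put $\delta_n=C_{d_I}\rho_n^{-1/3}$, and suppose that
\begin{equation}\label{count}
\frac{R_n(d_0+t\delta_n)}{\rho_n\delta_n}\PC t\qquad\text{for every }t\in\RR .
\end{equation}
Then $\big((d_I-d_0)/\delta_n,\ 2\log\lambda_I\big)\WC(\ZZ,\DD)$.
\end{thm}

Condition \eqref{count} says that there are about $\rho_n$ design points per unit length near $d_0$.

\subsection{Proof of Propositions \ref{prop1} and \ref{prop2}}

Consider a design of size $N$ whose density $g$, which may depend on earlier data, satisfies
\begin{equation}\label{flat}
\sup_{|x-d_0|\le K\delta_n}|Ng(x)/\rho_n-1|\PC0\qquad\text{for every }K .
\end{equation}
For a random design, $|R_n(d_0+t\delta_n)|$ is binomial given the earlier data. Hence the ratio in \eqref{count} has conditional mean $t+o_P(1)$ and conditional variance $O_P(1/(\rho_n\delta_n))$. Since $\rho_n\delta_n\to\infty$, Chebyshev's inequality gives \eqref{count}. For a fixed design the ratio is within $2/(\rho_n\delta_n)$ of the same mean, and \eqref{count} again holds.

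At stage one, \eqref{flat} holds with $\rho_n=n_1g_1(d_0)$. Theorem \ref{main} gives $d_{1,I}-d_0=O_P(n^{-1/3})=o_P(h_n)$. In particular, the window lies in $[a,b]$ with probability tending to one.

At stage two, take $\rho_n=n_2\psi(0)/h_n$, so that
\[
\delta_n\sim C_{d_I}\left(\frac{C_1}{(1-p)p^{\gamma_1}\psi(0)}\right)^{1/3}n^{-(1+\gamma_1)/3}.
\]
This is $o(h_n)$ because $\gamma_1<1/2$. Now $n_2g_2(x)/\rho_n=\psi((x-d_{1,I})/h_n)/\psi(0)$, and the argument of $\psi$ is $o_P(1)$ uniformly in $|x-d_0|\le K\delta_n$. So \eqref{flat} holds, and Theorem \ref{main} gives both propositions. \qed

\subsection{Proof of Theorem \ref{main}}

By Slutsky's theorem we may take $\hat\sigma=\sigma$. We may also take the design to be non-random. Indeed, every subsequence has a further subsequence along which, almost surely, \eqref{count} holds for all rational $t$, and hence for all $t$ by monotonicity. Along it, apply the non-random case conditionally on the design and use bounded convergence.

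Put $k=\lceil\rho_n\delta_n\rceil$. The choice of $\delta_n$ gives
\begin{equation}\label{scale}
k\to\infty,\qquad \delta_n\to0,\qquad \sqrt k\,\delta_n\,m'(d_0)/\sigma\to2 .
\end{equation}
Relabel the observations so that
\[
X_{l+1}<\dots<X_0\le d_0<X_1<\dots<X_r .
\]
Then $X_i\le x$ if and only if $i\le R_n(x)$. Since $l\le R_n\le r$, \eqref{count} shows that $l/k\to-\infty$ and $r/k\to\infty$. Define
\[
y_i=\frac{\sqrt k}{\sigma}(Y_i-\theta_0),\qquad V_n(t)=\int_0^t y_{\lceil ku\rceil}\,du,\qquad l/k\le t\le r/k .
\]

Let $f$ be a continuous function with $f(0)=0$, defined either on a compact interval around $0$, or on $\RR$ with $f(t)/|t|\to\infty$ as $|t|\to\infty$. Let $J_s=[0,\infty)$ for $s>0$ and $J_s=(-\infty,0]$ for $s\le0$. With $t$ ranging over the domain of $f$, put
\[
M(s)=\min_t\{f(t)-st\},\qquad M^0(s)=\min_{t\in J_s}\{f(t)-st\},
\]
and let $\tau(s)$ and $\tau^0(s)$ be the respective smallest minimizers. Thus $\Phi(f)=2\int(M^0-M)$. Write $T(f)=(\tau(0),\Phi(f))$.

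The proof has three steps. We express the two statistics through $T(V_n)$, show that $T(V_n)\WC T(V)$, and identify $T(V)$ as $(\ZZ,\DD)$.

\paragraph{Step 1: an exact representation.}

\begin{lem}\label{lemexact}
For $f=V_n$ we have $2\log\lambda_I=\Phi(V_n)$. Moreover, $d_I=X_{k\tau(0)+1}$ whenever $l<k\tau(0)<r$.
\end{lem}

\begin{proof}
Write a candidate fit as $\mu(X_i)=\theta_0+\sigma v_i/\sqrt k$, with $v$ non-decreasing. Its residual sum of squares, divided by $\sigma^2$, is $Q(v)=k^{-1}\sum_i(y_i-v_i)^2$. Let $t_v(s)=(l+\#\{i:v_i<s\})/k$, so that $v_i<s$ if and only if $i\le kt_v(s)$. For any two candidates $v$ and $w$,
\[
(y_i-v_i)^2-(y_i-w_i)^2=2\int_\RR(y_i-s)\big[1\{v_i<s\}-1\{w_i<s\}\big]\,ds .
\]
Summing over $i$ and dividing by $k$ gives
\begin{equation}\label{layer}
Q(v)-Q(w)=2\int_\RR\big[F_s(t_v(s))-F_s(t_w(s))\big]\,ds,\qquad F_s(t)=V_n(t)-st .
\end{equation}
The null constraint $v_0\le0\le v_1$ says exactly that $t_v(s)\in J_s$ for all $s$.

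We check that $\tau$ and $\tau^0$ are themselves of the form $t_v$. They take values in the grid $\{l/k,\dots,r/k\}$, since $F_s$ is linear between grid points. They equal $l/k$ for $s$ near $-\infty$ and $r/k$ for $s$ near $\infty$. They are non-decreasing: adding the optimality inequalities at $s$ and $s'$ gives $(s'-s)(\tau(s')-\tau(s))\ge0$, the same holds for $\tau^0$ when $J_s=J_{s'}$, and $\tau^0(s)\le0\le\tau^0(s')$ when $s\le0<s'$. They are left-continuous, because the finitely many admissible grid points to the left of the smallest minimizer remain strictly worse when $s$ is lowered slightly. Hence $\tau=t_{\hat v}$ with $\hat v_i=\max\{s:\tau(s)<i/k\}$, and in the same way $\tau^0=t_{\hat v^0}$.

By \eqref{layer}, $\hat v$ minimizes $Q$, $\hat v^0$ minimizes $Q$ under the null constraint, and
\[
2\log\lambda_I=Q(\hat v^0)-Q(\hat v)=2\int(M^0-M).
\]
Finally, $\hat v_i\ge0$ if and only if $i>k\tau(0)$, which gives the formula for $d_I$.
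\end{proof}

\paragraph{Step 2: passage to the limit.}

Let $\xi_n(t)=(X_{\lceil kt\rceil}-d_0)/\delta_n$. The inequality $\xi_n(t)\le u$ is equivalent to $\lceil kt\rceil\le R_n(d_0+u\delta_n)$. By \eqref{count}, it eventually holds if $u>t$ and eventually fails if $u<t$. So $\xi_n(t)\to t$, and since $\xi_n$ is monotone, the convergence is uniform on compact sets.

Split $V_n=W_n+q_n$, where
\[
W_n(t)=\frac{\sqrt k}{\sigma}\int_0^t\epsilon_{\lceil ku\rceil}\,du,\qquad
q_n(t)=\int_0^t\frac{\sqrt k}{\sigma}\big\{m(d_0+\delta_n\xi_n(u))-\theta_0\big\}\,du .
\]
The integrand of $q_n$ is non-decreasing, non-positive for $u\le0$ and non-negative for $u>0$. By Assumption A and \eqref{scale}, it tends to $2u$ uniformly on compact sets. Thus $q_n$ is convex, $q_n\ge q_n(0)=0$, and $q_n(t)\to t^2$ uniformly on compact sets. The two halves of $W_n$ are independent interpolated random walks, so Donsker's theorem gives
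\begin{equation}\label{donsker}
V_n\WC V\quad\text{in }C[-K,K],\text{ for every }K .
\end{equation}
Kolmogorov's inequality, applied to each half, gives
\begin{equation}\label{kolm}
\begin{split}
P\big(|W_n(t)|>c(1+|t|)\text{ for some }t\big)
&\le\sum_{j\ge0}P\Big(\sup_{|t|\le2^j}|W_n(t)|>c\,2^{j-1}\Big)\\
&\le\sum_{j\ge0}\frac{2\cdot2^j}{c^24^{j-1}}=\frac{16}{c^2}.
\end{split}
\end{equation}
The same bound holds for $W$.

Let $T_c(f)$ be defined like $T(f)$, but with $t$ restricted to $[-9c,9c]$ and $s$ to $[-5c,5c]$.

\begin{lem}\label{lemtrunc}
Let $c\ge1$, and let $f=w+q$ have a domain containing $[-9c,9c]$. Suppose that $|w(t)|\le c(1+|t|)$ for all $t$, that $q$ is convex with $q\ge q(0)=0$, and that $|q(t)-t^2|\le1$ for $|t|\le9c$. Then $M^0(s)=M(s)$ for $|s|>5c$, and $T(f)=T_c(f)$.
\end{lem}

\begin{proof}
If $s>5c$ and $t\le0$, then, since $f(1)\le2c+2\le4c$,
\[
f(t)-st\ge-c>f(1)-s .
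\]
So the unconstrained minimum is attained in $J_s$, and $M^0(s)=M(s)$. The case $s<-5c$ is symmetric. If $|s|\le5c$ and $|t|\ge9c$, convexity gives $q(t)\ge|t|(81c^2-1)/(9c)\ge8c|t|$, whence
\[
f(t)-st\ge(8c-2c-5c)|t|>0=f(0).
\]
Since $0\in J_s$, such a $t$ attains neither minimum.
\end{proof}

On $C[-9c,9c]$ with the supremum norm, each minimum in the definition of $T_c$ is $1$-Lipschitz in $f$. So the second coordinate of $T_c$ is Lipschitz. Under uniform convergence, limit points of minimizers are minimizers. So the first coordinate is lower semicontinuous, hence measurable, and is continuous at every function with a unique minimizer. Almost every path of $V$ is such a function. By \eqref{donsker} and the continuous mapping theorem, $T_c(V_n)\WC T_c(V)$.

By Lemma \ref{lemtrunc} and \eqref{kolm}, the events $\{T(V)\ne T_c(V)\}$ and, for large $n$, $\{T(V_n)\ne T_c(V_n)\}$ each have probability at most $16/c^2$. Letting $n\to\infty$ and then $c\to\infty$ yields $T(V_n)\WC T(V)$.

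In particular, the minimizer $\tau(0)$ of $V_n$ is $O_P(1)$. By Lemma \ref{lemexact}, with probability tending to one,
\[
(d_I-d_0)/\delta_n=\xi_n(\tau(0)+1/k)=\tau(0)+o_P(1).
\]
Therefore $\big((d_I-d_0)/\delta_n,\ 2\log\lambda_I\big)\WC T(V)=(\ZZ,\Phi(V))$.

\paragraph{Step 3: identification of the limit.}

\begin{lem}\label{lemD}
Almost surely, $\Phi(V)=\DD$.
\end{lem}

\begin{proof}
Take $f=V$. By \eqref{kolm} for $W$, almost every path satisfies the hypotheses of Lemma \ref{lemtrunc} for some $c$. Fix such a path.

The line $t\mapsto M(s)+st$ lies below $V$ and touches it at $\tau(s)$, so it supports the greatest convex minorant there. Hence $g_{1,1}(t)\le s$ for $t\le\tau(s)$, and $g_{1,1}(t)\ge s$ for $t>\tau(s)$. For each $t\ne0$ and almost every $s$, this gives the first of the identities
\[
1\{s<g_{1,1}(t)\}=1\{t>\tau(s)\},\qquad 1\{s<g^0_{1,1}(t)\}=1\{t>\tau^0(s)\}.
\]
When $st>0$, the second follows by the same argument on the half-line $J_s$. When $st<0$, both of its sides equal $1\{t>0\}$. Consequently
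\[
g_{1,1}(t)^2-g^0_{1,1}(t)^2=\int_\RR2s\big[1\{t>\tau(s)\}-1\{t>\tau^0(s)\}\big]\,ds .
\]
The integrand is non-negative: if $\tau(s)\in J_s$ then $\tau^0(s)=\tau(s)$, and otherwise $\tau^0(s)-\tau(s)$ has the sign of $s$ for $s\ne0$. Integrating over $t$, Tonelli's theorem gives
\[
\DD=\int_\RR2s\{\tau^0(s)-\tau(s)\}\,ds .
\]

As a minimum of affine functions, $M$ is concave, and $-\tau(s)$ is a supergradient at $s$. So $M$ is locally Lipschitz with $M'=-\tau$ almost everywhere. The same holds for $M^0$ and $\tau^0$ on each open half-line. Thus $\Delta=M^0-M$ satisfies $\Delta'=\tau-\tau^0$ almost everywhere. Also $\Delta$ is bounded near $0$, since $0\le\Delta\le-M$, and $\Delta(s)=0$ for $|s|>5c$ by Lemma \ref{lemtrunc}. Integration by parts on each half-line therefore has no boundary terms, and
\[
\DD=-\int_\RR2s\,\Delta'(s)\,ds=2\int_\RR\Delta(s)\,ds=\Phi(V).\qedhere
\]
\end{proof}

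This completes the proof of Theorem \ref{main}. \qed

\end{document}
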